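\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\tr}{^{\mathrm{tr}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\un}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Brownian sheet, ramps and a $2\times2$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Caba\~na and Caba\~na that expresses the Brownian sheet on $C=[0,1]^p$, in a unique way, as a sum of $2^p$ independent Brownian ramps. Existence and uniqueness are obtained together by inverting a triangular $2\times2$ matrix. The same matrix diagonalizes the covariance, which gives the independence and the laws of the terms. The proof needs no induction over the faces of $C$, and yields the best constant in the bound for the components.
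\end{abstract}

\section{Introduction}

A natural way to decide whether a sample is uniform on the hypercube $C=[0,1]^p$ is to measure the size of its empirical process. When $p>1$ the limit laws of such measurements are awkward, and it helps to split the process first into asymptotically independent parts.

Caba\~na and Caba\~na (\cite{CC}) build consistent uniformity tests in this way. Their main result extends to $p$ parameters the splitting of a Wiener process $w$ into the line $tw(1)$ and an independent bridge. It consists of three statements: a function that vanishes on the lower boundary of $C$ is a sum of $2^p$ \emph{ramps} in exactly one way; independent Brownian ramps add up to a Brownian sheet; and the ramps of a Brownian sheet are independent Brownian ramps. They prove the first by induction on the dimension of the faces of $C$, the second by computing covariances, and the third by transferring the law from one sheet to the other.

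Closely related decompositions have long been used to test independence (\cite{BKR,Deh,GR}; see the account in \cite{GQR}). In particular, formula (\ref{formula}) below is the M\"obius transform of \cite[\S2]{GQR}, where the independence and the product covariances of the components are recorded for the limit of the empirical copula process. Other authors decompose functions by commuting projections (\cite{KSWW}), and apply the projections of the analysis of variance to Gaussian fields and their kernels (\cite{GRSDL}). Writing a transform over subsets as a Kronecker product of $2\times2$ matrices is a device from factorial designs (\cite{Yates,Good}).

Thus neither the formula nor the device is new. The contribution of this note is to reduce all three statements to the identities
\begin{equation}\label{inv}
\begin{pmatrix}1&0\\t&1\end{pmatrix}^{-1}=\begin{pmatrix}1&0\\-t&1\end{pmatrix},
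\end{equation}
\begin{equation}\label{ldu}
\begin{pmatrix}1&t\\s&s\wedge t\end{pmatrix}
=\begin{pmatrix}1&0\\s&1\end{pmatrix}
\begin{pmatrix}1&0\\0&s\wedge t-st\end{pmatrix}
\begin{pmatrix}1&t\\0&1\end{pmatrix}.
\end{equation}
The only facts borrowed from probability are that linear maps preserve joint normality, and that Gaussian processes are independent if and only if they are jointly Gaussian and uncorrelated.

Section \ref{dec} contains the three statements, numbered as in \cite{CC}. Section \ref{emp} recovers the components of the empirical process, and Section \ref{fin} compares the proof with the earlier arguments.

\section{The $2^p$ independent components of the Brownian sheet}\label{dec}

Let $\partial^-C$ be the set of points of $C$ that have a zero coordinate. We begin with an arbitrary function that vanishes there, and look simultaneously at its values on the $2^p$ corners of the box $[t_1,1]\times\dots\times[t_p,1]$.

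\subsection{Ramps of a function that vanishes on $\partial^-C$}

For $H\subset J=\{1,\dots,p\}$, write $\Pi_H(\bm t)=\prod_{j\in H}t_j$, with empty products equal to one. Let $\bm t_H$ be the point obtained from $\bm t$ by setting to $1$ the coordinates outside $H$, and let $C_H=\{\bm t_H:\bm t\in C\}$. As in \cite{CC}, an \emph{$H$-tent} is a function $T_H:C_H\to\R$ that is zero whenever $t_j\in\{0,1\}$ for some $j\in H$. Its \emph{$H$-ramp} is
\[
R_H(\bm t)=\Pi_{J\setminus H}(\bm t)\,T_H(\bm t_H),\qquad \bm t\in C.
\]
Since $R_H=T_H$ on $C_H$, each of them determines the other. To a function $g$ on $C$, and to a family of tents $\{T_H:H\subset J\}$, we attach the column vectors
\[
\vec g(\bm t)=\big(g(\bm t_H)\big)_{H\subset J},\qquad
\vec T(\bm t)=\big(T_H(\bm t_H)\big)_{H\subset J}.
\]

Let $A_1,\dots,A_p$ be $2\times2$ matrices with rows and columns labelled $0,1$. Their Kronecker product $\bigotimes_jA_j$ is the matrix indexed by the subsets of $J$ whose $(H,K)$ entry is $\prod_jA_j(\un_{\{j\in H\}},\un_{\{j\in K\}})$. Such products are transposed factor by factor and, by the distributive law, they are also multiplied factor by factor: $(\bigotimes_jA_j)(\bigotimes_jB_j)=\bigotimes_jA_jB_j$. Put
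\begin{equation}\label{L}
L(\bm t)=\bigotimes_{j=1}^p\begin{pmatrix}1&0\\t_j&1\end{pmatrix},
\quad\mbox{so that}\quad
L(\bm t)_{H,K}=\begin{cases}\Pi_{H\setminus K}(\bm t)&\mbox{if }K\subset H,\\0&\mbox{otherwise.}\end{cases}
\end{equation}
By (\ref{inv}), $L(\bm t)^{-1}=L(-\bm t)$.

\begin{theorem}\label{ramps}
Let $g:C\to\R$ vanish on $\partial^-C$.
\begin{itemize}
\item[(i)] There is exactly one family of tents $\{T_H:H\subset J\}$ whose ramps satisfy $g=\sum_{H\subset J}R_H$. It is given by $\vec T(\bm t)=L(\bm t)^{-1}\vec g(\bm t)$, that is,
\begin{equation}\label{formula}
T_H(\bm t_H)=\sum_{K\subset H}\Pi_{H\setminus K}(-\bm t)\,g(\bm t_K).
\end{equation}
\item[(ii)] $T_H$ and $R_H$ depend linearly on $g$, are continuous if $g$ is, and
\[
\sup_C|R_H|=\sup_{C_H}|T_H|\le 2^{\#H}\sup_C|g|\le 2^p\sup_C|g|.
\]
\end{itemize}
\end{theorem}

The proof, which uses nothing but (\ref{L}) and its inverse, is in the Appendix (\S\ref{app}).

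\subsection{Brownian ramps and the factorization of the covariance}

The \emph{$p$-Brownian sheet} is the centred Gaussian process $W$ on $C$ with $\E W(\bm s)W(\bm t)=\prod_j(s_j\wedge t_j)$.

\begin{definition}
A \emph{Brownian $H$-tent} is a centred Gaussian process on $C_H$ whose covariance is $\prod_{j\in H}(s_j\wedge t_j-s_jt_j)$. Its ramp is called a \emph{Brownian $H$-ramp}.
\end{definition}

As usual, we take versions of these processes that are identically zero at the points where their variance is zero. Brownian tents are then tents, and Theorem \ref{ramps} applies to each path of $W$:
\begin{equation}\label{sheet}
W(\bm t)=\sum_{H\subset J}\Pi_{J\setminus H}(\bm t)\,T_H(\bm t_H).
\end{equation}

The $j$-th factor of $\E W(\bm s_H)W(\bm t_K)$ is $1$, $t_j$, $s_j$ or $s_j\wedge t_j$, according as $j$ belongs to neither of $H$ and $K$, to $K$ only, to $H$ only, or to both. Hence (\ref{ldu}) gives
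\begin{equation}\label{key}
\E\,\vec W(\bm s)\vec W(\bm t)\tr
=\bigotimes_{j=1}^p\begin{pmatrix}1&t_j\\s_j&s_j\wedge t_j\end{pmatrix}
=L(\bm s)\,D(\bm s,\bm t)\,L(\bm t)\tr,
\end{equation}
where
\[
D(\bm s,\bm t)=\bigotimes_{j=1}^p\begin{pmatrix}1&0\\0&s_j\wedge t_j-s_jt_j\end{pmatrix}.
\]
The matrix $D$ is diagonal, and its $(H,H)$ entry is the covariance of a Brownian $H$-tent. So a family $\{T_H\}$ consists of independent Brownian tents if and only if $\vec T$ is a centred Gaussian process with covariance $D$. The next two results are (\ref{key}) read in each direction.

\begin{theorem}\label{const}
If $T_H^*$, $H\subset J$, are independent Brownian $H$-tents, then the sum $W^*$ of their ramps is a $p$-Brownian sheet.
\end{theorem}

\begin{proof}
By (\ref{L}), $W^*(\bm t)$ is the entry $J$ of $L(\bm t)\vec T^*(\bm t)$. Thus $W^*$ is centred Gaussian, and its covariance is the $(J,J)$ entry of (\ref{key}), namely $\prod_j(s_j\wedge t_j)$.
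\end{proof}

\begin{corollary}\label{cor}
The $2^p$ ramps of $W$ in (\ref{sheet}) are Brownian ramps, and they are mutually independent.
\end{corollary}

\begin{proof}
The process $\vec T(\bm t)=L(\bm t)^{-1}\vec W(\bm t)$ is centred Gaussian, and by (\ref{key}) its covariance is $D$.
\end{proof}

\begin{remark}
Each value of a tent is a linear combination of at most $2^p$ values of $W$. For this reason neither the regularity of the paths nor part (ii) of Theorem \ref{ramps} is needed here.
\end{remark}

\section{Tents of products and of the empirical process}\label{emp}

This section is not needed for the results above. It draws two consequences from (\ref{formula}). If $g(\bm t)=\prod_j\phi_j(t_j)$ with $\phi_j(0)=0$ and $\phi_j(1)=1$, then $g(\bm t_K)=\prod_{j\in K}\phi_j(t_j)$, and (\ref{formula}) is the expansion of
\begin{equation}\label{prod}
T_H(\bm t_H)=\prod_{j\in H}\big(\phi_j(t_j)-t_j\big).
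\end{equation}

\subsection{The best constant in Theorem \ref{ramps}}

Given $0<a<1$, let every $\phi_j$ interpolate linearly the values $0,-1,1$ at the points $0,a,1$. Then $\sup|g|=1$, while $|T_H|=(1+a)^{\#H}$ at the point with $t_j=a$ for all $j\in H$. Letting $a\uparrow1$ shows that $2^{\#H}$ cannot be lowered, even for continuous $g$. The constant obtained in \cite{CC} is $\prod_{j=0}^{p-1}\big(1+\binom pj\big)$. For $p=6$ it equals $526848$, against $2^6=64$.

\begin{remark}
The inequalities in \cite[Theorem 1(ii)]{CC} are printed without absolute values, but the proof given there includes them. They are necessary: for $p=1$ and $g(t)=-t^2$ one has $\sup g=0$ and $T_{\{1\}}(t)=t-t^2$.
\end{remark}

\subsection{The empirical tents and their squared norms}

Let $\bm U_1,\dots,\bm U_n$ be points of $C\setminus\partial^-C$, as the points of a sample with continuous distribution function almost surely are, and let
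\[
W_n(\bm t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\un_{\{\bm U_i\le\bm t\}}-\Pi_J(\bm t)\big).
\]
The function $\Pi_J$ is a $\emptyset$-ramp, and (\ref{prod}) applies to each indicator, with $\phi_j(t)=\un_{\{U_{i,j}\le t\}}$. Linearity and the integral
\[
\int_0^1(\un_{\{u\le t\}}-t)(\un_{\{v\le t\}}-t)\,dt=\frac{u^2+v^2}2-u\vee v+\frac13
\]
then give the remaining theorem of \cite{CC}, in essentially the way it is obtained there.

\begin{theorem}
For $H\ne\emptyset$, the $H$-tent of $W_n$ and its squared norm in $L^2(C_H)$ are
\begin{align*}
T_{n,H}(\bm t_H)&=\frac1{\sqrt n}\sum_{i=1}^n\prod_{j\in H}\big(\un_{\{U_{i,j}\le t_j\}}-t_j\big),\\
\|T_{n,H}\|^2&=\frac1n\sum_{h,i=1}^n\prod_{j\in H}\Big(\frac{U_{h,j}^2+U_{i,j}^2}2-U_{h,j}\vee U_{i,j}+\frac13\Big).
\end{align*}
\end{theorem}

\section{Final comments}\label{fin}

Three steps of the proof in \cite{CC} have disappeared: the construction of successive remainders over the faces of each dimension, the recursion that bounds them, and the passage from $W^*$ to $W$ through continuous maps of paths. Uniqueness, which is left implicit in that construction, comes here from the same equivalence as existence. No division by the coordinates occurs, so the formulas hold on the whole closed cube.

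The other methods recalled in the Introduction rest on the same product structure. They were developed for different statements, but they can be adapted to this one. An argument that starts from the M\"obius transform uses the inversion lemma for the deterministic part. It then needs a second calculation for the cross-covariances, either with a double alternating sum or through a representation by samples or white noise. An argument by projections must replace those of \cite{KSWW,GRSDL}, whose images are constant in one variable, by $g\mapsto t_j\,g(\bm t_{J\setminus\{j\}})$. It must then check that these maps are idempotent and commute, identify their joint eigenspaces with the spaces of ramps, and compute their action on the kernel.

With the vector of corner values, one matrix serves for both the deterministic and the probabilistic parts. What remains to be verified is (\ref{inv}), (\ref{ldu}) and the two evaluations in the Appendix.

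\section{Appendix}\label{app}

\subsection*{Proof of Theorem \ref{ramps}}

For any family of tents and any $H,K\subset J$,
\[
R_K(\bm t_H)=\Pi_{H\setminus K}(\bm t)\,T_K(\bm t_{H\cap K})=L(\bm t)_{H,K}\,T_K(\bm t_K),
\]
because the tent $T_K$ vanishes at $\bm t_{H\cap K}$ unless $K\subset H$. Summing over $K$, and recalling that $\bm t_J=\bm t$, we get
\[
g=\sum_{K\subset J}R_K
\iff \vec g(\bm t)\equiv L(\bm t)\vec T(\bm t)
\iff \vec T(\bm t)\equiv L(-\bm t)\vec g(\bm t).
\]
The last condition is (\ref{formula}), so (i) follows once we see that (\ref{formula}) does define an $H$-tent. Its right-hand side depends only on $\bm t_H$. For $j\in H$ and $K\subset H\setminus\{j\}$, the terms indexed by $K\cup\{j\}$ and $K$ add up to a multiple of
\[
g(\bm t_{K\cup\{j\}})-t_j\,g(\bm t_K).
\]
This is zero when $t_j=1$, since the two points coincide, and when $t_j=0$, since $g$ vanishes on $\partial^-C$.

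Part (ii) is read from (\ref{formula}), a sum of $2^{\#H}$ values of $g$ with continuous coefficients of modulus at most one. The ramp extends the tent by means of one more such factor.\qed

\end{document}
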